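# Time-Consistent Monotone Convex Functions on $L^0$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which time-consistent convex risk measures extend to monotone convex functions on $L^0$ that are lower semi-continuous in probability. We work on a Brownian filtration with finite horizon, and assume the Fatou property and domination of the conditional expectation. An extension exists if and only if the generator grows at least quadratically along almost every path and admits no doubling strategy. In particular, the worst case is the only coherent example.

For deterministic generators we find the exact meaning of the hypotheses of Kupper and Svindland. Let $I$ be the cost of a deterministic drift in $L^2[0,T]$. An extension exists if and only if $\sqrt{1+I}$ is finite. It can be chosen monotone continuous if and only if $\sqrt{1+I}$ is Lipschitz, and in addition bounded continuous if and only if $\sqrt{1+I}$ is comparable to $1+\|\cdot\|$. In the last case the extension $\psi$ has a $\sigma$-additive subgradient at every $X$ with $\psi((1+\epsilon)X)<\infty$ for some $\epsilon>0$.<sup>1</sup>

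<sup>1</sup>AMS 2020 MS Classifications: 46A16, 46A20, 60H10, 91G70, key words: monotone convex function, convergence in probability, time-consistency, quadratic growth, subgradient.

## 1 Introduction

Agents who disagree about the reference probability, or whose payoffs are not integrable, can still be compared on the space $L^0$ of all random variables. With this in mind, Kupper and Svindland [13] developed a duality theory for monotone convex functions on $L^0$. Their dual representation requires lower semi-continuity in probability and a property called monotone continuity. Their subgradient theorem also requires bounded continuity. These are real restrictions: the entropic risk measure and the worst case are lower semi-continuous in probability, but the expectation is not. Now, an agent who receives information over time is usually assumed to be time-consistent. It is therefore natural to ask which time-consistent agents the theory on $L^0$ applies to, and what each of its hypotheses demands of them.

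We study this question on a Brownian filtration. There, by Delbaen, Peng and Rosazza Gianin [6], a time-consistent convex risk measure with the Fatou property which dominates the conditional expectation is described by a cost $f$ for changing the drift, or equivalently by the conjugate generator $g$. We give necessary and sufficient conditions on $f$ and $g$ for lower semi-continuity in probability and for bounded continuity. For deterministic $f$ we also characterize monotone continuity. If $f$ depends only on the drift $q\in\mathbb R^d$, the outcome is the following. Lower semi-continuity says that $\sqrt{1+f}$ grows at most linearly. The hypotheses of the representation theorem of [13] say that $\sqrt{1+f}$ is Lipschitz. Those of the subgradient theorem say that $\sqrt{1+f}$ is comparable to $1+|q|$. The three classes are different.

The closest earlier result is due to Delbaen, Hu and Bao [4, theorem 2.2]. For finite $f$ and $g$ depending neither on time nor on chance, they show that the level sets of the penalty are weakly compact if and only if $g$ grows *at most* quadratically. This is the bounded continuity part of the last statement above, and we extend it to arbitrary random generators. The other parts concern a *lower* bound on $g$ and a condition on slopes, and to our knowledge they are new. Drapeau, Heyne and Kupper [7] construct minimal supersolutions of convex backward stochastic differential equations for terminal values with integrable negative part, and prove a Fatou lemma under an integrable lower bound; their duality theory is in [8]. We determine when these integrability conditions, and the admissibility condition on the controls, can be dispensed with. Extensions of risk measures to $L^0$ by truncation go back to [3] and [2]. For duality with unbounded positions under quadratic upper bounds on $g$ we refer to [5, 16].

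Section 2 contains the results. The extension theorem is in section 2.1, the continuity properties are treated in section 2.2, and subgradients in section 2.3. Section 2.4 gives examples which separate the conditions. The tools are collected in section 3, the main ones being an estimate for the cost of conditioning a measure and an adapted selection of large but cheap controls. Sections 4 and 5 contain the proofs of the theorems.

## 2 Extensions to $L^0$ and $\sigma$-additive Subgradients

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, $T<\infty$, with augmented filtration $(\mathcal F_t)$, and let $L^p:=L^p(\Omega,\mathcal F_T,\mathbb P)$. The space $L^0$ carries the topology of convergence in probability. We put $H:=L^2([0,T];\mathbb R^d)$, and apply its norm $\|\cdot\|$ to processes path by path.

As in [13], monotone means increasing, and we consider the following properties of a monotone convex function $\varphi:L^0\to(-\infty,\infty]$.

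- *Lower semi-continuity (l.s.c.):* the sets $\{\varphi\le m\}$, $m\in\mathbb R$, are closed in $L^0$.
- *Monotone continuity:* $\varphi(X\vee(-n))\to\varphi(X)$ whenever $X$ is bounded from above and $\varphi(X)<\infty$.
- *Bounded continuity:* $\varphi(X_n)\downarrow\varphi(X)$ whenever $X_n\downarrow X$ a.s. with $X_n,X\in L^\infty$.

Under the first two properties, [13, theorem 2.1] states that
$$\varphi(X)=\sup_{Z\in L^\infty_+}\big(E[ZX]-\varphi^*(Z)\big),\qquad \varphi^*(Z)=\sup_{Y\in L^\infty}\big(E[ZY]-\varphi(Y)\big),\tag{2.1}$$
for all $X\in L^0$, with the convention $\infty-\infty=-\infty$.

An *integrand* is a function $\phi:[0,T]\times\Omega\times\mathbb R^d\to[0,\infty]$ which is measurable for the product of the predictable and the Borel $\sigma$-algebra, is convex and l.s.c. in the last variable, and vanishes when that variable is $0$. We suppress $\omega$. Measurable selections, and interchanges of integral and supremum, are used as in [15, chapter 14], and we always pass to predictable versions. We fix an integrand $f$, its conjugate integrand $g(t,z):=\sup_q(z\cdot q-f(t,q))$, and
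$$I(u):=\int_0^Tf(t,u_t)\,dt,\qquad J(u):=\sqrt{1+I(u)},\qquad u\in H.$$

A nonnegative local martingale $D=1+\int\theta\,dW$ has the *drift* $q:=(\theta/D)1_{\{D>0\}}$ and the *penalty*
$$\alpha(D):=E\int_0^TD_tf(t,q_t)\,dt.$$
Let $\mathcal M$ be the set of probability measures $\mathbb Q\ll\mathbb P$. We identify each of them with its density and with its density process. Then $W^{\mathbb Q}:=W-\int q\,dt$ is a $\mathbb Q$-Brownian motion and $\alpha(\mathbb Q)=E_{\mathbb Q}[I(q)]$. The object of this paper is
$$\rho(X):=\sup_{\mathbb Q\in\mathcal M}\big(E_{\mathbb Q}[X]-\alpha(\mathbb Q)\big),\qquad X\in L^\infty.\tag{2.2}$$

Consider any family of monotone, convex, translation invariant, normalized and local operators on bounded random variables, indexed by stopping times, which is time-consistent, has the Fatou property and dominates the conditional expectation. By [6, theorem 5], its value at time $0$ is of the form (2.2). Only equivalent measures are used in [6], but mixing with $\mathbb P$ shows that this makes no difference.

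By an *extension* of $\rho$ we mean a monotone convex l.s.c. function $\varphi:L^0\to(-\infty,\infty]$ which equals $\rho$ on $L^\infty$. Since $\rho(m)=m$ for $m\in\mathbb R$ and $\rho\ge E[\cdot]$, every extension is normalized and sensitive in the sense of [13, theorem 2.9]. The remaining hypotheses which that theorem imposes on the function are monotone and bounded continuity.

### 2.1 An Extension Result

For an integrand $\phi$ and $K\in\mathbb N$ let
$$h^K_\phi(t):=\sup_{x\in\mathbb R^d}\big(|x|^2/K-\phi(t,x)\big)\in[0,\infty].$$
We call $\phi$ *coercive* if for almost every $\omega$ there is $K=K(\omega)$ with $\int_0^Th^K_\phi\,dt<\infty$. Thus coercivity is a quadratic lower bound whose constants may depend on the path.

Let $\mathcal S$ be the set of all predictable $z$ with $\int_0^T(|z_t|^2+g(t,z_t))\,dt<\infty$ a.s., and put
$$G_t(z):=\int_0^tz_s\,dW_s-\int_0^tg(s,z_s)\,ds.$$
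A *doubling strategy* is a $z\in\mathcal S$ with $G_T(z)\ge0$ and $\mathbb P(G_T(z)>0)>0$. We define
$$\psi(X):=\inf\{m\in\mathbb R\mid m+G_T(z)\ge X\text{ for some }z\in\mathcal S\},\qquad X\in L^0.\tag{2.3}$$
No admissibility condition is imposed on $z$.

**Theorem 2.1.** *The following are equivalent.*

(a) *$\rho$ is l.s.c. on $L^\infty$ with respect to convergence in probability.*

(b) *$\rho$ has an extension.*

(c) *$g$ is coercive and there is no doubling strategy.*

*In this case $\psi$ is the largest extension of $\rho$, the infimum in (2.3) is attained whenever it is finite, and no extension other than $\psi$ can be monotone continuous.*

**Remark 2.2.** Doubling strategies are normally excluded by restricting the credit line [10]. Theorem 2.1 shows that an agent can be modelled on $L^0$ only if the generator alone already makes them too expensive. Neither part of (c) implies the other, see example 2.11. $\diamond$

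**Corollary 2.3.** *If $\rho$ is positively homogeneous and has an extension, then $\rho(X)=\operatorname{ess\,sup}X$ for all $X\in L^\infty$.*

*Proof.* By lemma 3.1 below $\alpha$ is the conjugate of $\rho$, so it takes only the values $0$ and $\infty$. Conjugation gives $f(t,q)\le h^K_g(t)+K|q|^2/4$, so $f$ is finite $dt\otimes\mathbb P$-a.e. by theorem 2.1. For $a\in\mathbb R^d$ and $k\in\mathbb N$, the bounded drift $a1_{\{f(\cdot,a)\le k\}}$ defines an equivalent measure whose penalty is finite, hence zero. Letting $k\to\infty$ yields $f(\cdot,a)=0$ a.e. Taking $a$ in a countable dense set, we obtain $f=0$ and thus $\alpha=0$. $\square$

### 2.2 Monotone and Bounded Continuity

Bounded continuity is a property of $\rho$ itself. It obeys the mirror image of theorem 2.1. We call a nonnegative local martingale $D$ with $D_0=1$ a *bubble* if $\alpha(D)<\infty$ and $D$ is not a martingale.

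**Theorem 2.4.** *$\rho$ is bounded continuous if and only if $f$ is coercive and there is no bubble.*

If $f$ does not depend on $\omega$, all three properties can be read off the single function $J$.

**Theorem 2.5.** *Suppose that $f$ is deterministic.*

(i) *$\rho$ has an extension if and only if $J$ is finite on $H$.*

(ii) *$\rho$ has a monotone continuous extension if and only if $J$ is finite and Lipschitz on $H$.*

(iii) *$\rho$ has a monotone continuous and bounded continuous extension if and only if there is $C>0$ such that*
$$C^{-1}(1+\|u\|)\le J(u)\le C(1+\|u\|),\qquad u\in H.$$

**Corollary 2.6.** *Suppose that $f=f(q)$ depends neither on $t$ nor on $\omega$. Then the conditions in (i), (ii) and (iii) hold if and only if, respectively, $\sqrt{1+f}$ grows at most linearly, is finite and Lipschitz on $\mathbb R^d$, and is bounded above and below by positive multiples of $1+|q|$.*

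*Proof.* None of the three properties of $\sqrt{a+f}$ depends on the constant $a>0$. Since $J(u)$ is the $L^2[0,T]$-norm of $t\mapsto\sqrt{1/T+f(u_t)}$, they pass to $J$. For the converse, test $J$ with constant $u$, and recall from lemma 3.2 below that a finite $J$ grows at most linearly. $\square$

**Remark 2.7.** For random $f$, theorem 2.8 gives a sufficient condition for monotone continuity. We do not have an exact criterion in that generality. $\diamond$

### 2.3 $\sigma$-additive Subgradients

The subgradient theorem of [13] applies at those $X$ for which, for some $\epsilon>0$,
$$\psi((1+\epsilon)X^+)<\infty\quad\text{and}\quad\lim_{n\to\infty}\psi(X+\epsilon X1_{\{X\ge n\}})=\psi(X).$$
In the situation of theorem 2.5 (iii), the second requirement turns out to be superfluous and the first can be weakened. We state this for random $f$ with uniform constants.

**Theorem 2.8.** *Suppose there is a constant $L$ such that, almost surely, $J$ is finite and $L$-Lipschitz on $H$.*

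(i) *$\psi$ is a monotone continuous extension of $\rho$, and for every $X\in L^0$*
$$\psi(X)=\sup\big\{E_{\mathbb Q}[X]-\alpha(\mathbb Q)\ \big|\ \mathbb Q\in\mathcal M,\ \alpha(\mathbb Q)<\infty,\ E_{\mathbb Q}[X^-]<\infty\big\}.\tag{2.4}$$

(ii) *Suppose moreover that, almost surely, $\|u\|\le LJ(u)$ for all $u\in H$. Then $\psi$ is bounded continuous, and the supremum in (2.4) is attained at every $X\in L^0$ such that $\psi((1+\epsilon)X)<\infty$ for some $\epsilon>0$.*

By lemma 3.2, a deterministic $f$ as in theorem 2.5 (iii) satisfies both assumptions.

### 2.4 Examples

**Example 2.9.** (*Power Generators*) Let $g(z)=|z|^s/s$ with $s\in(1,\infty)$, so that $f(q)=|q|^{s'}/s'$ with $1/s+1/s'=1$. By corollary 2.6 there is no extension for $s<2$. For $s\ge2$ the function $\psi$ is a monotone continuous extension, and it is bounded continuous only for $s=2$.

In the case $s=2$ we have $\psi(X)=\log E[e^X]$, and $\alpha$ is the relative entropy. If $E[e^X]<\infty$ and $E[X^+e^X]=\infty$, then the only possible maximizer $e^X/E[e^X]$ in (2.4) has infinite entropy. Hence $\epsilon=0$ is not allowed in theorem 2.8 (ii). $\diamond$

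**Example 2.10.** (*Failure of Monotone Continuity*) Let $d=1$ and
$$f(q):=\sum_{k\ge1}k!\,(|q|-k!)^+.$$
Since $\sum_{j\le k}j!\le2\,k!$, we have $f(q)\le2q^2$, so $\psi$ is an extension. At $q=k!$, $k\ge2$, the right derivative of $f$ is at least $k!$, while $f(k!)\le2\,k!\,(k-1)!$. Thus $\sqrt{1+f}$ has slopes of order at least $\sqrt k$, and no extension is monotone continuous.

Note that $\rho$ lies between $4\log E[e^{X/4}]$ and $\operatorname{ess\,sup}X$, both of which have monotone continuous extensions. Unlike the example in [13, remark 2.4], $\psi$ is finite on $L^\infty$, normalized, sensitive and translation invariant. $\diamond$

**Example 2.11.** (*Doubling Strategies and Bubbles*) Let $d=T=1$. Let $\tau<1$ be the first time at which $\int_0^t(1-s)^{-1}dW_s$ reaches $1$, and put
$$\zeta_t:=(1-t)^{-1}1_{[0,\tau]}(t),\qquad \phi(t,x):=\big((|x|-\zeta_t)^+\big)^2.$$
Then $\phi(t,x)\ge x^2/2-\zeta_t^2$, so $\phi$ is coercive. If $g=\phi$, then $G_1(\zeta)=1$, so $\zeta$ is a doubling strategy. If $f=\phi$, then the stochastic exponential of $-\int\zeta\,dW$ has penalty $0$ and terminal value at most $e^{-1}$, so it is a bubble.

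On the other hand, $g(t,z)=tz^2$ is not coercive, yet it admits no doubling strategy. Indeed, for $s>0$ the process $\exp(2sG_t(z))$ is a nonnegative local supermartingale on $[s,1]$. So $G_1(z)\ge0$ forces $G_s(z)\ge0$ for all $s$, and then $G_1(z)=0$ by lemma 3.1 (ii). $\diamond$

## 3 The Penalty $\alpha$ and the Function $J$

The first lemma gathers known facts, cf. [4, 8, 9, 11]. We include the short arguments.

**Lemma 3.1.**

(i) *$\alpha$ is convex and l.s.c. on $\mathcal M\subset L^1$. Extended by $\infty$ to $L^1$, it is the conjugate of $\rho$.*

(ii) *If $z\in\mathcal S$ and the process $G(z)$ is bounded from below by a constant, then $E_{\mathbb Q}[G_T(z)]\le\alpha(\mathbb Q)$ for all $\mathbb Q\in\mathcal M$.*

(iii) *For every $X\in L^\infty$ there is $z\in\mathcal S$ with $\rho(X)+G_T(z)\ge X$.*

(iv) *If $\mathbb Q\in\mathcal M$ has density process $D$ and drift $q$, and $\tau$ is a stopping time, then $E[D_\tau\log D_\tau]\le\frac12E_{\mathbb Q}\int_0^\tau|q_t|^2dt$.*

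(v) *$\rho$ is bounded continuous if and only if all sets $\{\mathbb Q\in\mathcal M\mid\alpha(\mathbb Q)\le c\}$ are uniformly integrable. In this case $\rho(1_{A_n})\to0$ whenever $\mathbb P(A_n)\to0$.*

*Proof.* (i): The function $(D,\theta)\mapsto Df(t,\theta/D)$ is convex, and $\theta=0$ a.e. on $\{D=0\}$. This gives convexity. If $D^n_T\to D_T$ in $L^1$, then $\sup_t|D^n_t-D_t|\to0$ and $\|\theta^n-\theta\|\to0$ in probability. So l.s.c. follows from Fatou's lemma. Now apply the Fenchel–Moreau theorem.

(ii): Let $\alpha(\mathbb Q)<\infty$. Fenchel's inequality gives $G_t(z)\le\int_0^tz\,dW^{\mathbb Q}+I(q)$. So the stochastic integral has a $\mathbb Q$-integrable lower bound and is a $\mathbb Q$-supermartingale.

(iii): By [8, theorems 2.1 and 3.4], for a nonnegative convex l.s.c. generator with $g(t,0)=0$ and for $X\in L^\infty$ there is a minimal supersolution $(Y,z)$. It satisfies $Y_0+G_T(z)\ge X$, and $Y_0$ is the supremum in (2.2) taken over a subclass of $\mathcal M$. Hence $Y_0\le\rho(X)$.

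(iv): Under $\mathbb Q$ we have $\log D_\tau=\int_0^\tau q\,dW^{\mathbb Q}+\frac12\int_0^\tau|q|^2dt$.

(v): Let $\rho$ be bounded continuous, $\lambda>0$ and $\mathbb P(A_n)\to0$. Passing to subsequences with summable probabilities and to their tail unions shows that $\rho(\lambda1_{A_n})\to0$. Uniform integrability follows, because $\mathbb Q(A)\le(\rho(\lambda1_A)+\alpha(\mathbb Q))/\lambda$. Conversely, for a uniformly bounded sequence $X_n\downarrow X$ the suprema in (2.2) may be restricted to one level set of $\alpha$. If that set is uniformly integrable, then $E_{\mathbb Q}[X_n-X]\to0$ uniformly on it. $\square$

By conjugation, $h^K_g(t)=\sup_q(f(t,q)-K|q|^2/4)$. Interchanging integral and supremum, we obtain for every path
$$\int_0^Th^K_f\,dt=\sup_{u\in H}\Big(\frac{\|u\|^2}K-I(u)\Big),\qquad\int_0^Th^K_g\,dt=\sup_{u\in H}\Big(I(u)-\frac K4\|u\|^2\Big).\tag{3.1}$$
The splitting argument in the next lemma is the classical one for superposition operators [12].

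**Lemma 3.2.** *Let $f$ be deterministic.*

(i) *$f$ is coercive if and only if $\|\cdot\|\le CJ$ for some constant $C$.*

(ii) *$g$ is coercive if and only if $I$ is finite on $H$. In this case there are constants $C_0,C_1>0$ such that*
$$I(u)\le\tfrac14+C_0\|u\|^2\quad\text{and}\quad\|z\|\le C_1(1+\|u\|)\qquad\text{for all }u\in H,\ z\in\partial I(u).\tag{3.2}$$

(iii) *If $I$ is finite and $\|z\|\le CJ(u)$ for all $u\in H$ and $z\in\partial I(u)$, then $J$ is $C$-Lipschitz. In particular, $J$ is Lipschitz if both $f$ and $g$ are coercive.*

*Proof.* (i) follows from (3.1).

(ii): If $g$ is coercive, then $I$ is finite by (3.1). Conversely, let $I$ be finite. It is convex and l.s.c., hence continuous. So $I\le1/4$ on a ball around $0$ of some radius $\delta>0$. Given $u$, split $[0,T]$ into at most $1+\|u\|^2/\delta^2$ intervals on each of which $u$ has norm at most $\delta$. Summing over these intervals gives the first bound in (3.2), and then (3.1) shows that $g$ is coercive. For $0\ne z\in\partial I(u)$ and $s:=1+\|u\|$ we have
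$$s\|z\|\le I(u+sz/\|z\|)\le\tfrac14+4C_0s^2,$$
which gives the second bound.

(iii): If $J(u)\ge J(v)$ and $z\in\partial I(u)$, then
$$J(u)\big(J(u)-J(v)\big)\le I(u)-I(v)\le\|z\|\,\|u-v\|\le CJ(u)\|u-v\|.$$
The last assertion follows from (i) and (3.2). $\square$

**Lemma 3.3.** *Suppose that $\int_0^Th^K_g\,dt\le c$ a.s. for constants $K$ and $c$, and put $\gamma:=2/K$. Then there is no doubling strategy, and $E[\exp(\gamma G_T(z))]<\infty$ for all $z\in\mathcal S$.*

*Proof.* Since $g(t,z)+h^K_g(t)\ge\frac\gamma2|z|^2$, the process $\exp(\gamma G_t(z)-\gamma\int_0^th^K_g\,ds)$ is a stochastic exponential times a decreasing process, and so a supermartingale. This gives the integrability. If $G_T(z)\ge0$, it also gives $G(z)\ge-c$. Then $E[G_T(z)]\le0$ by lemma 3.1 (ii). $\square$

The next lemma explains why the square root in $J$ is the right normalization. Its first inequality is a special case of Föllmer's identification of entropy with the energy of the drift [9].

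**Lemma 3.4.** *Let $\mathbb Q\in\mathcal M$ have drift $q$, let $p:=\mathbb Q(A)>0$, and write $q+r$ for the drift of $\mathbb Q_A:=\mathbb Q(\cdot\mid A)$. Then*
$$E_{\mathbb Q_A}\big[\|r\|^2\big]\le2\log(1/p).\tag{3.3}$$
*If $J$ is a.s. finite and $L$-Lipschitz and $\alpha(\mathbb Q)\le c$, then*
$$p\,\alpha(\mathbb Q_A)\le E_{\mathbb Q}[1_AI(q)]+\eta_c(p),\tag{3.4}$$
*where $\eta_c(p)$ depends only on $L$, $c$ and $p$, and tends to $0$ both as $p\to0$ and as $p\to1$.*

*Proof.* Put $r^k:=r1_{\{|r|\le k\}}$ and $N:=\int_0^Tr^kdW^{\mathbb Q}-\frac12\|r^k\|^2$. Then $E_{\mathbb Q}[e^N]=1$, so Jensen's inequality gives $E_{\mathbb Q_A}[N]\le\log(1/p)$. Under $\mathbb Q_A$ we have $N=\int_0^Tr^kdW^{\mathbb Q_A}+\frac12\|r^k\|^2$. Letting $k\to\infty$ proves (3.3).

Next, $J(q+r)\le J(q)+L\|r\|$. Minkowski's inequality in $L^2(\mathbb Q_A)$ and (3.3) yield
$$\sqrt{p\,(1+\alpha(\mathbb Q_A))}\le\sqrt{p+E_{\mathbb Q}[1_AI(q)]}+\delta(p),\qquad\delta(p):=L\sqrt{2p\log(1/p)}.$$
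Squaring gives (3.4) with $\eta_c(p):=2\sqrt{1+c}\,\delta(p)+\delta(p)^2$. $\square$

Failure of coercivity is an event which may only be decided at time $T$. The following lemma turns it into an adapted control which has high energy and low cost, and is switched on almost only on that event.

**Lemma 3.5.** *Let $\phi$ be an integrand and $B:=\{\int_0^Th^K_\phi\,dt=\infty\text{ for all }K\}$. For every $R>0$ and $\epsilon\in(0,1)$ there are a stopping time $\sigma\le T$ and a bounded predictable process $x$ vanishing on $[0,\sigma]$ such that, almost surely,*
$$B\subset\{\sigma<T\},\qquad\|x\|^2\le R,\qquad\int_0^T\phi(t,x_t)\,dt\le\epsilon,$$
*and such that*
$$\mathbb P\big(\{\sigma<T\}\setminus(B\cap\{\|x\|^2=R\})\big)\le\epsilon.$$

*Proof.* Write $h^K:=h^K_\phi$. The martingale $M_t:=\mathbb P(B\mid\mathcal F_t)$ is continuous. Let $\sigma:=\inf\{t\mid M_t\ge1-\epsilon/2\}\wedge T$. Then
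$$\mathbb P(\{\sigma<T\}\setminus B)=E[(1-M_\sigma)1_{\{\sigma<T\}}]\le\epsilon/2.$$
The event $B':=\{\int_0^\sigma h^Kdt=\infty\text{ for all }K\}$ belongs to $\mathcal F_\sigma$ and is contained in $B\cap\{\sigma>0\}$. Hence $M_\sigma=1$ on $B'$. But $M_\sigma\le1-\epsilon/2$ on $\{\sigma>0\}$ by continuity, so $B'$ is a null set. As $h^K$ decreases in $K$, we conclude that $\int_\sigma^Th^Kdt=\infty$ for all $K$, a.s. on $B$. In particular $\sigma<T$ on $B$.

Fix $K\ge R/\epsilon$. For $N\in\mathbb N$ select a predictable $x^N$ which vanishes on $[0,\sigma]$ and satisfies
$$|x^N_t|^2/K-\phi(t,x^N_t)\ge\tfrac12(h^K(t)\wedge N)\quad\text{on }(\sigma,T].$$
Then $\phi(t,x^N_t)\le|x^N_t|^2/K$, and $\|x^N\|^2\to\infty$ on $B$. Choosing first $N$ and then $N'$ large, the process $y:=x^N1_{\{|x^N|\le N'\}}$ satisfies $\mathbb P(B\cap\{\|y\|^2<R\})\le\epsilon/2$. Let $x$ equal $y$ until $\int_0^t|y_s|^2ds$ reaches $R$, and $0$ afterwards. $\square$

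## 4 Proof of theorems 2.1 and 2.4

We use the Dambis–Dubins–Schwarz theorem [14, chapter V] in the form $\int_0^tz\,dW=\beta_{\int_0^t|z|^2ds}$, where $\beta$ is a standard Brownian motion on an enlarged space. Note that $G_{t\wedge\tau}(z)=G_t(z1_{[0,\tau]})$ for every stopping time $\tau$.

### 4.1 Proof of theorem 2.1

The implication from (b) to (a) is trivial.

*step 1: (a) excludes doubling strategies.* Let $G_T(z)\ge0$, and let $\tau_n$ be the first time at which $G(z)$ reaches $-n$, capped at $T$. The bounded random variables $X_n:=G_{\tau_n}(z)\wedge1$ satisfy $\rho(X_n)\le0$ by lemma 3.1 (ii), and converge a.s. to $G_T(z)\wedge1$. So (a) gives
$$E[G_T(z)\wedge1]\le\rho(G_T(z)\wedge1)\le0.$$

*step 2: (a) implies that $g$ is coercive.* Let $B$ be the event of lemma 3.5 for $\phi=g$. Given $\epsilon\in(0,1)$, choose $R$ such that a standard Brownian motion reaches $2$ before time $R$ with probability at least $1-\epsilon$. Take $\sigma$ and $x$ from lemma 3.5. Since $\int_0^Tg(t,x_t)\,dt\le1$, the process $G(x)$ reaches $1$ on $\{\|x\|^2=R\}$, apart from an event of probability at most $\epsilon$.

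Choose $n$ with $\mathbb P(\min_tG_t(x)\le-n)\le\epsilon$. Let $\tau$ be the exit time of $G(x)$ from $(-n,1)$, capped at $T$, and put $X_\epsilon:=G_\tau(x)\in L^\infty$. On $\{\sigma=T\}$ we have $X_\epsilon=0=1_B$. Therefore $\mathbb P(X_\epsilon\ne1_B)\le3\epsilon$. Moreover $\rho(X_\epsilon)\le0$ by lemma 3.1 (ii). Letting $\epsilon\to0$, we obtain from (a) that $\mathbb P(B)\le\rho(1_B)\le0$.

*step 3: If $g$ is coercive, then $\mathcal A:=\{X\in L^0\mid X\le G_T(z)\text{ for some }z\in\mathcal S\}$ is closed.* Let $X_n\le G_T(z^n)$ and $X_n\to X$, without loss of generality almost surely. By coercivity there are finite random variables $K\ge1$ and $c\ge0$ with $\int_0^Tg(t,z_t)\,dt\ge\|z\|^2/K-c$ for all $z$. With $V:=c+\sup_n|X_n|<\infty$ we get
$$\|z^n\|^2\le K\Big(\int_0^Tz^n\,dW+V\Big).$$
For finitely many convex weights $\lambda_n$ put $\bar z:=\sum\lambda_nz^n$ and $\xi:=\sum\lambda_n\|z^n\|^2\ge\|\bar z\|^2$. Let $\beta$ be the Brownian motion associated with $\bar z$, and let $S:=\sup_{s\ge0}(\beta_s-s^{2/3})$. This random variable is finite, and its law does not depend on the weights. We have
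$$\xi\le K\Big(\int_0^T\bar z\,dW+V\Big)\le K(\xi^{2/3}+S+V),$$
and hence $\xi\le(2K)^3+2K(S+V)$. So the convex hull of the $\|z^n\|^2$ is bounded in probability.

A convex subset of $L^0_+$ which is bounded in probability is bounded in $L^1(\mathbb P')$ for some $\mathbb P'\sim\mathbb P$, see [1, lemma 2.3]. Thus $(z^n)$ is bounded in the Hilbert space of predictable processes in $L^2(dt\otimes\mathbb P')$. Consequently there are $\bar z^n\in\operatorname{conv}(z^n,z^{n+1},\dots)$ converging in that space to some $z$. Along a subsequence, $\bar z^n\to z$ a.e. and $\int_0^T\bar z^ndW\to\int_0^Tz\,dW$ a.s. Since $G_T$ is concave, $\liminf_nG_T(\bar z^n)\ge X$. Fatou's lemma now gives
$$\int_0^Tg(t,z_t)\,dt\le\liminf_n\int_0^Tg(t,\bar z^n_t)\,dt\le\int_0^Tz\,dW-X.$$
Hence $z\in\mathcal S$ and $X\in\mathcal A$.

*step 4: (c) implies that $\psi$ is an extension.* The set $\mathcal A$ is closed and convex, contains $0$, and satisfies $\mathcal A-L^0_+\subset\mathcal A$. So $\{\psi\le m\}=m+\mathcal A$. Thus $\psi$ is monotone, convex and l.s.c., and finite infima in (2.3) are attained. If $\psi(X)=-\infty$, then $X+n\in\mathcal A$, and so $X/n+1\in\mathcal A$, for all $n$. This would give $1\in\mathcal A$, that is, a doubling strategy.

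On $L^\infty$ we have $\psi\le\rho$ by lemma 3.1 (iii). Conversely, let $m+G_T(z)\ge X\in L^\infty$, so that $G_T(z)\ge-c$ for a constant $c$. If $A:=\{G_t(z)<-c\}$ had positive probability for some $t$, then $z1_A1_{(t,T]}$ would be a doubling strategy. Therefore $G(z)\ge-c$, and lemma 3.1 (ii) gives $\rho(X)\le m$.

*step 5: The remaining assertions.* Let $\varphi$ be any extension and $m+G_T(z)\ge X$. Let $\tau_n$ be the exit time of $G(z)$ from $(-n,n)$, capped at $T$. Then
$$\varphi(X)\le\varphi(m+G_T(z))\le\liminf_n\rho(m+G_{\tau_n}(z))\le m.$$
So $\varphi\le\psi$. If $\varphi$ is monotone continuous, then for all $X\in L^0$ and $k\in\mathbb N$
$$\varphi(X)\ge\varphi(X\wedge k)=\lim_n\rho((X\wedge k)\vee(-n))\ge\psi(X\wedge k).$$
Letting $k\to\infty$ and using l.s.c. of $\psi$, we find $\varphi=\psi$. $\square$

### 4.2 Proof of theorem 2.4

*step 1: Necessity.* Let $\rho$ be bounded continuous. Suppose that $D$ is a nonnegative local martingale with $D_0=1$ and $\alpha(D)<\infty$, and let $(\sigma_k)$ localize it. The densities $D_{\sigma_k}$ have penalty at most $\alpha(D)$, so they are uniformly integrable by lemma 3.1 (v). Hence $D$ is a martingale, and there is no bubble.

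Now apply lemma 3.5 with $\phi=f$ and $\epsilon=e^{-2R}$, and let $\mathbb Q$ be the measure with drift $x$. Then $\alpha(\mathbb Q)\le e^{-2R}$ and $E[(d\mathbb Q/d\mathbb P)^2]\le e^R$. Since $\mathbb Q=\mathbb P$ on $\mathcal F_\sigma$, the Cauchy–Schwarz inequality gives
$$\mathbb Q(\|x\|^2=R)\ge\mathbb Q(\sigma<T)-\sqrt{\epsilon e^R}\ge\mathbb P(B)-e^{-R/2}.$$
Let $A_R:=\{\int_0^Tx\,dW>R/2\}$. As $\int_0^Tx\,dW=\int_0^Tx\,dW^{\mathbb Q}+\|x\|^2$, Chebyshev's inequality yields
$$\mathbb P(A_R)\le4/R\quad\text{and}\quad\mathbb Q(\{\|x\|^2=R\}\setminus A_R)\le4/R.$$
Thus $\liminf_{R\to\infty}\rho(1_{A_R})\ge\mathbb P(B)$. By lemma 3.1 (v) we get $\mathbb P(B)=0$, so $f$ is coercive.

*step 2: Sufficiency.* Let $f$ be coercive, suppose that there is no bubble, and put
$$\tau_k:=\inf\Big\{t\ \Big|\ \int_0^th^k_f\,ds>k\Big\}\wedge T.$$
These stopping times increase, and almost surely $\tau_k=T$ for large $k$. Fix $c$ and let $\mathcal C:=\{\mathbb Q\in\mathcal M\mid\alpha(\mathbb Q)\le c\}$. Every $\mathbb Q\in\mathcal C$ satisfies $E_{\mathbb Q}\int_0^{\tau_k}|q|^2dt\le k(c+k)$. By lemma 3.1 (iv), the stopped densities $\{D_{\tau_k}\mid D\in\mathcal C\}$ are uniformly integrable for each $k$. It therefore suffices to show that $\sup_{\mathbb Q\in\mathcal C}\mathbb Q(\tau_k<T)\to0$.

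If this fails, there are $\eta>0$ and $D^n\in\mathcal C$ with $E[D^n_{\tau_k}1_{\{\tau_k<T\}}]\ge\eta$ whenever $k\le n$. This property is preserved when $D^n$ is replaced by a convex combination of $D^n,D^{n+1},\dots$. So, by weak compactness, Mazur's lemma and a diagonal argument, we may assume that $D^n_{\tau_k}$ converges in $L^1$ for every $k$.

The limits are consistent, so they are the values $D_{\tau_k}$ of a nonnegative local martingale $D$ localized by $(\tau_k)$. Lemma 3.1 (i) and monotone convergence give $\alpha(D)\le c$. Hence $D$ is a martingale, and
$$\eta\le E[D_{\tau_k}1_{\{\tau_k<T\}}]=E[D_T1_{\{\tau_k<T\}}]\to0,$$
a contradiction. $\square$

## 5 Proof of theorems 2.8 and 2.5

### 5.1 Proof of theorem 2.8

*step 1: An inequality for unbounded positions.* Since $J(u)\le1+L\|u\|$, we have $I(u)\le1+2L^2\|u\|^2$. By (3.1) lemma 3.3 applies, so $\psi$ is an extension by theorem 2.1. We claim that
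$$E_{\mathbb Q}[X]\le\psi(X)+\alpha(\mathbb Q)\qquad\text{whenever }c:=\alpha(\mathbb Q)<\infty\text{ and }E_{\mathbb Q}[X^-]<\infty.\tag{5.1}$$
Let $m+G_T(z)\ge X$, and put $A_n:=\{\min_tG_t(z)>-n\}$ and $p_n:=\mathbb Q(A_n)\to1$. Stopping $G(z)$ at the level $-n$ does not change it on $A_n$. So lemma 3.1 (ii), applied to the stopped process and to $\mathbb Q_{A_n}$, together with (3.4) gives
$$E_{\mathbb Q}[X1_{A_n}]\le p_nm+p_n\alpha(\mathbb Q_{A_n})\le p_nm+\alpha(\mathbb Q)+\eta_c(p_n).$$
Letting $n\to\infty$ proves (5.1).

*step 2: Monotone continuity.* By translation invariance it suffices to consider $X\le0$. Put $c:=1-\psi(X)<\infty$, and choose $\mathbb Q_n\in\mathcal M$ with
$$E_{\mathbb Q_n}[X\vee(-n)]-\alpha(\mathbb Q_n)\ge\rho(X\vee(-n))-1/n\ge-c.$$
Then $\alpha(\mathbb Q_n)\le c$, and $A_n:=\{X\ge-n\}$ satisfies $p_n:=\mathbb Q_n(A_n)\ge1-c/n$. For $n>c$ we apply (5.1) to $\mathbb Q_n(\cdot\mid A_n)$ and use (3.4). This gives
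$$E_{\mathbb Q_n}[X\vee(-n)]\le E_{\mathbb Q_n}[X1_{A_n}]\le p_n\psi(X)+\alpha(\mathbb Q_n)+\eta_c(p_n).$$
Hence
$$\psi(X)\le\rho(X\vee(-n))\le p_n\psi(X)+\eta_c(p_n)+1/n\longrightarrow\psi(X).$$
So $\psi$ is monotone continuous and (2.1) applies to it. Together with lemma 3.1 (i) and (5.1), this yields (2.4). Part (i) is proved.

*step 3: A convergent maximizing sequence.* From now on assume also that $\|\cdot\|\le LJ$. By lemma 3.1 (iv), every $Z\in\mathcal M$ satisfies
$$E[Z\log Z]\le\tfrac12L^2(1+\alpha(Z)).\tag{5.2}$$
So the level sets of $\alpha$ are uniformly integrable, and $\psi$ is bounded continuous.

Let $\psi((1+\epsilon)X)<\infty$. Then $\psi(X)<\infty$ by convexity. Let $\mathcal D$ be the convex set of measures appearing in (2.4). By (5.1), the function $\Phi(\mathbb Q):=E_{\mathbb Q}[X]-\alpha(\mathbb Q)$ is finite on $\mathcal D$, and it is concave. Take $\mathbb Q_n\in\mathcal D$ with $\Phi(\mathbb Q_n)\to\psi(X)$. Applying (5.1) to $(1+\epsilon)X$ gives
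$$(1+\epsilon)\Phi(\mathbb Q_n)+\epsilon\,\alpha(\mathbb Q_n)\le\psi((1+\epsilon)X).$$
So $\alpha(\mathbb Q_n)\le c$ for some constant $c$. After passing to convex combinations and to a subsequence, the densities $Z_n$ of $\mathbb Q_n$ converge in $L^1$ and a.s. to the density $Z$ of some $\mathbb Q\in\mathcal M$ with $\alpha(\mathbb Q)\le c$.

By lemma 3.3 we have $E[e^{\gamma X^+}]<\infty$ for some $\gamma>0$. The inequality $\gamma ZX^+\le Z\log Z+e^{\gamma X^+}$ and (5.2) then show that $E[ZX^+]<\infty$.

*step 4: No value escapes in the limit.* Let
$$A_n:=\{|Z_n-Z|(1+|X|)\le1\},\qquad p_n:=\mathbb Q_n(A_n).$$
Then $1_{A_n}\to1$ a.s. and $p_n\to1$. Let $\mathbb Q_n'$ and $\mathbb Q_n''$ be $\mathbb Q_n$ conditioned on $A_n$ and on $A_n^c$, respectively. If $p_n=1$, all terms involving $1-p_n$ are omitted below. Adding the inequalities (3.4) for $A_n$ and $A_n^c$ gives
$$p_n\alpha(\mathbb Q_n')+(1-p_n)\alpha(\mathbb Q_n'')\le\alpha(\mathbb Q_n)+\eta_c(p_n)+\eta_c(1-p_n).$$
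In particular both conditioned measures lie in $\mathcal D$. Since $\Phi(\mathbb Q_n'')\le\psi(X)$, we obtain
$$\Phi(\mathbb Q_n)\le p_n\Phi(\mathbb Q_n')+(1-p_n)\psi(X)+o(1).$$
Therefore $\Phi(\mathbb Q_n')\to\psi(X)$ as well.

The densities $Z_n1_{A_n}/p_n$ of $\mathbb Q'_n$ converge to $Z$ in $L^1$ and a.s., and $Z_n1_{A_n}X^+\le ZX^++1$. We apply dominated convergence to $X^+$, Fatou's lemma to $X^-$, and l.s.c. to $\alpha$. The result is
$$\psi(X)\le E_{\mathbb Q}[X^+]-E_{\mathbb Q}[X^-]-\alpha(\mathbb Q).$$
Hence $\mathbb Q\in\mathcal D$, and $\mathbb Q$ is a maximizer. $\square$

### 5.2 Proof of theorem 2.5

Assertion (i) follows from theorem 2.1, lemma 3.2 (ii) and lemma 3.3. In (iii), necessity follows from (i), theorem 2.4 and lemma 3.2, and sufficiency from lemma 3.2 and theorem 2.8. Sufficiency in (ii) is theorem 2.8 (i).

It remains to prove necessity in (ii). By (i) and the last statement of theorem 2.1, we have to show the following: if $J$ is finite but not Lipschitz, then $\psi$ is not monotone continuous. We shall construct $X\le1$ with
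$$\psi(X)\le0\qquad\text{and}\qquad\rho(X\vee(-n))\ge1/2\quad\text{for all }n.\tag{5.3}$$

*step 1: Short intervals with large slope and small cost.* Recall that $z\in\partial I(u)$ is equivalent to
$$f(t,u_t)+g(t,z_t)=z_t\cdot u_t\quad\text{for a.e. }t.\tag{5.4}$$
This relation is preserved when both $u$ and $z$ are multiplied by the indicator of an interval.

Let $k\in\mathbb N$. By lemma 3.2 (iii) there are $u\in H$ and $z\in\partial I(u)$ with $\|z\|^2\ge k^2(T+1)J(u)^2$. The integer $N:=\lceil k(T+I(u))\rceil$ then satisfies $\|z\|^2\ge kN$. Split $[0,T]$ into $N$ intervals which carry equal shares of $\|z\|^2$. One of them, call it $\Delta_k$, satisfies
$$\int_{\Delta_k}(1+f(t,u_t))\,dt\le1/k.$$
Put $u^k:=u1_{\Delta_k}$ and $z^k:=z1_{\Delta_k}$. Then $(u^k,z^k)$ satisfies (5.4), and
$$\|z^k\|\to\infty,\qquad I(u^k)\to0.\tag{5.5}$$

Along a subsequence, the intervals $\Delta_k$ shrink to a point $t_0$. Replace $\Delta_k$ by a closed subinterval which does not contain $t_0$ and carries at least a third of $\|z^k\|^2$, and restrict $u^k$ and $z^k$ accordingly. After passing to a further subsequence, the intervals $\Delta_k=[a_k,b_k]$ are pairwise disjoint, and (5.4) and (5.5) still hold.

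*step 2: The position $X$.* Choose $m_k\in\Delta_k$ such that $[a_k,m_k]$ and $(m_k,b_k]$ each carry half of $\|z^k\|^2$. Put
$$v^k:=u^k1_{[a_k,m_k]},\qquad\zeta^k:=z^k1_{(m_k,b_k]}.$$
Then $\|\zeta^k\|\to\infty$, and $\zeta^k\in\mathcal S$ by (5.4). Since $z^k1_{[a_k,m_k]}\in\partial I(v^k)$, the second bound in (3.2) gives $\|v^k\|\to\infty$.

Let $\mathbb Q_k$ be the measure with the deterministic drift $u^k$, and let
$$B_k:=\Big\{\int_0^Tv^k\,dW>\|v^k\|^2/2\Big\}\in\mathcal F_{m_k}.$$
Then $\mathbb P(B_k)\to0$ and $\mathbb Q_k(B_k)\to1$. With $C_0$ from (3.2), we pass to a last subsequence for which
$$\prod_k(1-\mathbb P(B_k))\ge e^{-1/(8C_0)}.\tag{5.6}$$
In particular $\sum_k\mathbb P(B_k)<\infty$.

Let $\tau_k$ be the first time at which $G(\zeta^k)$ reaches $1$, capped at $T$, and put $X_k:=G_{\tau_k}(\zeta^k)$. By (5.4),
$$G_t(\zeta^k)=\int_0^t\zeta^k\,dW^{\mathbb Q_k}+\int_0^t1_{(m_k,b_k]}(s)f(s,u^k_s)\,ds\ge\int_0^t\zeta^k\,dW^{\mathbb Q_k}.$$
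As $\|\zeta^k\|\to\infty$, it follows that $\mathbb Q_k(X_k=1)\to1$.

The process $z:=\sum_k1_{B_k}\zeta^k1_{[0,\tau_k]}$ is predictable. Its summands have disjoint supports, and by the Borel–Cantelli lemma only finitely many of them are nonzero on almost every path. So $z\in\mathcal S$ and $G_T(z)=\sum_k1_{B_k}X_k$. We define
$$X:=G_T(z)\wedge1.$$
Then $\psi(X)\le0$ by (2.3).

*step 3: The truncations of $X$.* The event $A_k:=\bigcap_{j\ne k}B_j^c$ is determined by the increments of $W$ outside $\Delta_k$. On the other hand, $B_k$, $X_k$ and $d\mathbb Q_k/d\mathbb P$ are determined by the increments inside $\Delta_k$. The two families of increments are independent, and so are the events $B_j$. Hence, by (5.6),
$$p_k:=\mathbb Q_k(A_k)=\mathbb P(A_k)\ge e^{-1/(8C_0)},$$
and the measures $\widehat{\mathbb Q}_k:=\mathbb Q_k(\cdot\mid A_k)$ satisfy
$$\widehat{\mathbb Q}_k(X=1)\ge\mathbb Q_k(B_k\cap\{X_k=1\})\longrightarrow1.$$

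Again by independence, the density process of $\widehat{\mathbb Q}_k$ is the product of that of $\mathbb Q_k$ and the martingale $\mathbb P(A_k\mid\mathcal F_t)/p_k$. The latter is constant on $\Delta_k$. So the drift of $\widehat{\mathbb Q}_k$ is $u^k+r$ with $r=0$ on $\Delta_k$. Using (3.2) and (3.3) we obtain
$$\alpha(\widehat{\mathbb Q}_k)=I(u^k)+E_{\widehat{\mathbb Q}_k}[I(r)]\le I(u^k)+\tfrac14+2C_0\log(1/p_k)\le I(u^k)+\tfrac12.$$
For fixed $n$ the random variable $X\vee(-n)$ is bounded. Therefore
$$\rho(X\vee(-n))\ge\limsup_{k\to\infty}\Big(E_{\widehat{\mathbb Q}_k}[X\vee(-n)]-\alpha(\widehat{\mathbb Q}_k)\Big)\ge\tfrac12.$$
This proves (5.3). $\square$

## References

Theorem numbers in [4], [6] and [8] refer to the arXiv versions.

[1] Brannath, W. and Schachermayer, W. (1999), A bipolar theorem for subsets of $L^0_+(\Omega,\mathcal F,\mathbb P)$, *Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics*, 1709, 349–354.

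[2] Cheridito, P., Delbaen, F. and Kupper, M. (2005), Coherent and convex monetary risk measures for unbounded càdlàg processes, *Finance and Stochastics*, 9, 369–387.

[3] Delbaen, F. (2002), Coherent risk measures on general probability spaces, in *Advances in Finance and Stochastics*, Springer, 1–37.

[4] Delbaen, F., Hu, Y. and Bao, X. (2011), Backward SDEs with superquadratic growth, *Probability Theory and Related Fields*, 150, 145–192, arXiv:0902.3316.

[5] Delbaen, F., Hu, Y. and Richou, A. (2011), On the uniqueness of solutions to quadratic BSDEs with convex generators and unbounded terminal conditions, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 559–574.

[6] Delbaen, F., Peng, S. and Rosazza Gianin, E. (2010), Representation of the penalty term of dynamic concave utilities, *Finance and Stochastics*, 14, 449–472, arXiv:0802.1121.

[7] Drapeau, S., Heyne, G. and Kupper, M. (2013), Minimal supersolutions of convex BSDEs, *Annals of Probability*, 41, 3973–4001.

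[8] Drapeau, S., Kupper, M., Rosazza Gianin, E. and Tangpi, L. (2016), Dual representation of minimal supersolutions of convex BSDEs, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 868–887, arXiv:1308.1275.

[9] Föllmer, H. (1985), An entropy approach to the time reversal of diffusion processes, *Lecture Notes in Control and Information Sciences*, 69, 156–163.

[10] Harrison, J. M. and Pliska, S. R. (1981), Martingales and stochastic integrals in the theory of continuous trading, *Stochastic Processes and their Applications*, 11, 215–260.

[11] Jouini, E., Schachermayer, W. and Touzi, N. (2006), Law invariant risk measures have the Fatou property, *Advances in Mathematical Economics*, 9, 49–71.

[12] Krasnosel'skii, M. A. (1964), *Topological Methods in the Theory of Nonlinear Integral Equations*, Pergamon Press.

[13] Kupper, M. and Svindland, G. (2011), Dual representation of monotone convex functions on $L^0$, *Proceedings of the American Mathematical Society*, 139, 4073–4086.

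[14] Revuz, D. and Yor, M. (1999), *Continuous Martingales and Brownian Motion*, 3rd edition, Springer.

[15] Rockafellar, R. T. and Wets, R. J.-B. (1998), *Variational Analysis*, Springer.

[16] Zheng, S. (2025), Representation theorems for dynamic convex risk measures, arXiv:2510.20660.
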